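# On the Gap between the Subdifferential Estimates for a Class of Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For parametric optimization problems with generalized polyhedral convex data, Yen, An, Huong, and Luan [arXiv:2412.11996] proved that the subdifferential of the optimal value function equals an upper estimate built from nets of approximate multipliers. They also gave an example where the lower estimate, built from exact multipliers, is strictly smaller. We ask what lies between the two estimates. In Banach spaces, one obtains a transfinite scale of lower estimates by admitting residuals that tend to zero in norm, then bounded residuals that tend to zero weakly\*, and then iterating the last step. We prove that this scale is always generated by an increasing chain of generalized polyhedral convex minorants of the optimal value function, and that the chain satisfies four explicit conditions. Conversely, every such chain of countable length occurs, for every separable parameter space and every infinite-dimensional decision space. In particular, the first three estimates are exact for all problems if and only if the decision space is, respectively, finite-dimensional, reflexive, and quasi-reflexive. In every other decision space, no fixed countable number of iterations suffices, even for a scalar parameter.

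## 1 Introduction

Differential stability of a parametric convex program $\min\{\varphi(x,y)\mid y\in G(x)\}$ concerns the computation of the subdifferential of its optimal value function $\mu$ from the data. Under a qualification condition, $\partial\mu(\bar x)$ is the union of the sets $x^*+D^*G(\bar x,\bar y)(y^*)$ over $(x^*,y^*)\in\partial\varphi(\bar x,\bar y)$, where $\bar y$ is a solution at $\bar x$; see An and Yen [3] and Mordukhovich et al. [11]. Luan et al. [8, Theorem 4.1] showed that no qualification is needed if one of $\varphi$, $G$ is polyhedral convex and the other is generalized polyhedral convex.

When both are only generalized polyhedral convex, An et al. [2] obtained estimates $A\subset\partial\mu(\bar x)\subset B$. Yen et al. [18] then proved that $\partial\mu(\bar x)=B$, and constructed a problem in a Hilbert space for which $A$ is a point and $B$ is a line. Both estimates come from the set
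$$K=\partial\varphi(\bar x,\bar y)+N((\bar x,\bar y);\operatorname{gph}G).$$
An element $(x^*,y^*)$ of $K$ can be viewed as an approximate multiplier with residual $y^*$. The set $A$ admits only zero residuals. The set $B$ admits all nets of residuals tending weakly\* to zero, including unbounded ones. It is natural to ask how much of $\partial\mu(\bar x)$ is recovered when the residuals are kept under control.

Two lines of earlier work are relevant. In optimization, the calculus of Thibault [16] (see also [5]) gives formulas free of qualification conditions in terms of nets, which can be replaced by sequences in reflexive spaces. Duality gaps have also been computed, as functions of the parameter, for particular infinite-dimensional linear programs [17, 19]. In Banach space theory, iterated weak\* sequential closures go back to Mazurkiewicz [10] and Banach [4]. After the work of Davis and Lindenstrauss [7] and others, Ostrovskii [12] proved that the dual of every separable non-quasi-reflexive space contains subspaces requiring any prescribed countable successor number of iterations. See [13] for a survey and [14, 15] for later developments. The theorem of [12] is one of our tools.

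The aim of this paper is to determine which intermediate estimates can occur. The necessary conditions are given in Theorem 3.1, and their sufficiency is proved in Theorem 4.1. The main step is Proposition 4.1. It prescribes, simultaneously, the closed traces on the dual of the parameter space of all the iterated closures of a sum of two weakly\* closed subspaces. To our knowledge, the resulting description is new even for the pair $(A,B)$ in Hilbert spaces.

Section 2 fixes the notation and states two questions. The structure of the estimates is studied in Section 3. Sections 4 and 5 answer the questions, and Section 6 contains final remarks.

## 2 Basic Definitions and Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and $\mathbb B$ is the closed unit ball of the space in question. A bar denotes weak\* closure and $\operatorname{cl}$ denotes norm closure. Subspaces are linear and need not be closed. We write $L^\perp$ for the annihilator of $L$ in the dual space and $U_\perp$ for the annihilator of $U$ in the predual.

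A set is *polyhedral convex* if it is a finite intersection of closed half-spaces. It is *generalized polyhedral convex* (gpc) if it is the intersection of a polyhedral convex set and a closed affine subspace. These terms apply to functions with values in $\overline{\mathbb R}=[-\infty,+\infty]$ through their epigraphs, and to set-valued maps through their graphs. A set is *finitely generated* if it is the sum of the convex hull of a finite set and the convex cone generated by a finite set.

We put $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. The indicator function, normal cone, and subdifferential of convex analysis are denoted by $\delta_C$, $N(\cdot\,;C)$, and $\partial f$. Where $f$ is finite, its singular subdifferential is $\partial^\infty f(x)=N(x;\operatorname{dom}f)$; see [3, Proposition 4.2]. The coderivative of $G$ is given by
$$D^*G(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}G)\}.$$

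**Theorem 2.1** (See [9, Theorem 3.2, Section 4, and Theorem 4.17])

(a) *A proper function is gpc (resp., polyhedral convex) if and only if its domain is gpc (resp., polyhedral convex) and, on the domain, it is the maximum of finitely many continuous affine functions.*

(b) *At a point of its domain, the subdifferential of a proper polyhedral convex function is the convex hull of the gradients of the active affine functions plus the convex cone generated by the normals of the active constraints.*

(c) *If $f_1$ is proper polyhedral convex and $f_2$ is proper gpc, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$ on $\operatorname{dom}f_1\cap\operatorname{dom}f_2$.*

By a *gpc problem on $X\times Y$* we mean a problem
$$\min\{\varphi(x,y)\mid y\in G(x)\},\tag{$P_x$}$$
where $\varphi:X\times Y\to\overline{\mathbb R}$ is proper gpc, $G:X\rightrightarrows Y$ is gpc, and $\operatorname{dom}\varphi\cap\operatorname{gph}G\ne\emptyset$. Let $\mu(x)$ be its optimal value and $M(x)$ its solution set. For $\bar x$ with $\mu(\bar x)\in\mathbb R$ and $\bar y\in M(\bar x)$, put
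$$K=\partial\varphi(\bar x,\bar y)+N((\bar x,\bar y);\operatorname{gph}G),\qquad K_\infty=\partial^\infty\varphi(\bar x,\bar y)+N((\bar x,\bar y);\operatorname{gph}G).$$
The estimates of [2] are
$$A=\overline{\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*)\}}=\overline{\{x^*\mid(x^*,0)\in K\}},\qquad B=\{x^*\mid (x^*,0)\in\overline K\}.$$
The sets $A^\infty$ and $B^\infty$ are obtained by using $K_\infty$ in place of $K$.

**Theorem 2.2** (See [2] and [18, Section 4]) *One has $A\subset\partial\mu(\bar x)=B$ and $A^\infty\subset\partial^\infty\mu(\bar x)=B^\infty$.*

We now define the intermediate estimates. A *level* is either an ordinal or the extra symbol $1/2$, placed between $0$ and $1$. The level following $\alpha$ is denoted by $\alpha^+$. A level is *countable* if it precedes the first uncountable ordinal $\omega_1$.

Let $\tau$ be the product of the weak\* topology of $X^*$ and the norm topology of $Y^*$. For any $\Omega\subset X^*\times Y^*$, put
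$$\Omega'=\bigcup_{r>0}\overline{\Omega\cap(X^*\times r\mathbb B)}.$$
Let $\Omega^{(0)}=\Omega$, and let $\Omega^{(1/2)}$ be the $\tau$-closure of $\Omega$. For ordinals $\alpha$ and limit ordinals $\lambda$, put
$$\Omega^{(\alpha+1)}=(\Omega^{(\alpha)})',\qquad \Omega^{(\lambda)}=\bigcup_{\alpha<\lambda}\Omega^{(\alpha)}.$$
Since $\Omega^{(1/2)}\cap(X^*\times r\mathbb B)\subset\overline{\Omega\cap(X^*\times(r+1)\mathbb B)}$, we have
$$\Omega\subset\Omega^{(1/2)}\subset\Omega'=(\Omega^{(1/2)})'\subset\overline\Omega.\tag{1}$$
If $\Omega$ is a subspace, so is each $\Omega^{(\alpha)}$.

We use the same notation for subsets of $Y^*$ by taking $X=\{0\}$. Then $\Omega'$ is the classical weak\* derived set, which for separable $Y$ is the weak\* sequential closure.

The *lower estimates of level $\alpha$* are
$$E_\alpha(\bar x)=\overline{\{x^*\mid(x^*,0)\in K^{(\alpha)}\}},\qquad E^\infty_\alpha(\bar x)=\overline{\{x^*\mid(x^*,0)\in K_\infty^{(\alpha)}\}}.$$
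Theorem 3.1 will show that they do not depend on $\bar y$. Clearly,
$$A=E_0(\bar x)\subset E_{1/2}(\bar x)\subset E_1(\bar x)\subset E_2(\bar x)\subset\cdots\subset B=\partial\mu(\bar x).$$
In terms of coderivatives,
$$E_{1/2}(\bar x)=\bigcap_{\varepsilon>0}\overline{\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*+\varepsilon\mathbb B)\}}.$$
The set $E_1(\bar x)$ contains every $x^*$ such that $(x^*,0)$ is the weak\* limit of a sequence in $K$.

**Question 1.** *For given spaces $X$ and $Y$, which families of estimates $E_\alpha(\cdot)$, $E_\alpha^\infty(\cdot)$ occur?*

**Question 2.** *For which spaces are the estimates of a given level exact for all gpc problems?*

The answers involve $d(Y)=\dim(Y^{**}/Y)\in\{0,1,\dots,\infty\}$. The space $Y$ is *quasi-reflexive* if $d(Y)<\infty$. For every closed subspace $F$ of $Y$ one has (see [6])
$$d(Y)=d(F)+d(Y/F).\tag{2}$$
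Define
$$\kappa(Y)=\begin{cases}0&\text{if }\dim Y<\infty,\\ 1/2&\text{if $Y$ is infinite-dimensional and reflexive},\\ 1&\text{if }0<d(Y)<\infty,\\ \omega_1&\text{if }d(Y)=\infty.\end{cases}$$
The James space falls under the third case. The spaces $c_0$, $\ell_1$, $C[0,1]$, $L^1[0,1]$, and $L^\infty[0,1]$ fall under the fourth.

**Theorem 2.3** (See [12]) *If $Y$ is separable and not quasi-reflexive, then for every countable ordinal $\gamma$ there is a subspace $V\subset Y^*$ with $V^{(\gamma)}\ne V^{(\gamma+1)}=Y^*$.*

## 3 Structure of the Lower Estimates

**Definition 3.1** Let $(\nu_\alpha)$ be a family of gpc functions $X\to\overline{\mathbb R}$ with nonempty domains, indexed by the levels. The value $-\infty$ is allowed. We call $(\nu_\alpha)$ a *$Y$-admissible chain of length at most $\gamma$* if the following conditions hold.

- (C1) The family is nondecreasing, and $\nu_\alpha=\nu_\gamma$ for $\alpha\ge\gamma$.
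- (C2) $\nu_\lambda=\sup_{\alpha<\lambda}\nu_\alpha$ for every limit ordinal $\lambda$.
- (C3) For all but finitely many $\alpha$, there is a closed affine subspace $H_\alpha\subset X$ with $\operatorname{epi}\nu_{\alpha^+}=\operatorname{epi}\nu_\alpha\cap(H_\alpha\times\mathbb R)$.
- (C4) If $Y$ is quasi-reflexive, then $\gamma\le\kappa(Y)$, and $\operatorname{epi}\nu_1$ is the intersection of $\operatorname{epi}\nu_{1/2}$ with a polyhedral convex set.

The chain *represents* a gpc problem if $\operatorname{epi}\nu_\gamma=\operatorname{cl}(\operatorname{epi}\mu)$ and, for all $\alpha$, all $\bar x$ with $\mu(\bar x)\in\mathbb R$, and all $\bar y\in M(\bar x)$,
$$E_\alpha(\bar x)=\begin{cases}\partial\nu_\alpha(\bar x)&\text{if }\nu_\alpha(\bar x)=\mu(\bar x),\\ \emptyset&\text{if }\nu_\alpha(\bar x)<\mu(\bar x),\end{cases}\qquad E_\alpha^\infty(\bar x)=N(\bar x;\operatorname{dom}\nu_\alpha).\tag{3}$$

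In that case, $\mu$ and $\nu_\gamma$ have the same continuous affine minorants, and their domains have the same closure. Hence
$$E_\gamma(\bar x)=\partial\mu(\bar x),\qquad E^\infty_\gamma(\bar x)=\partial^\infty\mu(\bar x).\tag{4}$$

To prove that a representing chain exists, we need three lemmas.

**Lemma 3.1** *If $P\subset X^*\times Y^*$ is finitely generated and $U\subset X^*\times Y^*$ is a subspace, then $(P+U)^{(\alpha)}=P+U^{(\alpha)}$ for every level $\alpha$. Moreover, $P+\overline U$ is weakly\* closed.*

*Proof* In a Hausdorff locally convex space, the sum of $P$ and a closed subspace is closed, because the image of $P$ in the quotient is finitely generated and therefore closed. This proves the last assertion and the case $\alpha=1/2$.

By (1) and transfinite induction, it remains to prove that $(P+U)'=P+U'$ when $U$ is $\tau$-closed. The inclusion $\supset$ is clear. Write $\operatorname{span}P=F\oplus(U\cap\operatorname{span}P)$. Replacing $P$ by its projection on $F$ changes neither side, so we may assume that $P\subset F$.

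Let $p_i+u_i\to z^*$ weakly\*, where $p_i\in P$, $u_i\in U$, and the $Y^*$-components of $p_i+u_i$ are bounded. Suppose that $\|p_i\|\to\infty$. Then $(p_i+u_i)/\|p_i\|\to0$ in $\tau$, so a cluster point of $p_i/\|p_i\|$ is a unit vector in $F\cap U=\{0\}$. This is impossible. Thus a subnet of $(p_i)$ converges in norm to some $p\in P$, and $z^*-p\in U'$. $\square$

**Lemma 3.2** *Let $U$ be a subspace of a locally convex space $Z$, and let $\pi:Z\to\mathbb R^m$ be continuous and linear. Every point $u$ in the closure of $U$ is the limit of a net in $U$ on which $\pi$ has the constant value $\pi u$.*

*Proof* Since $\pi(U)$ is closed, it contains $\pi u$. Let $\sigma:\pi(U)\to U$ be a linear right inverse of $\pi$. If $u_i\in U$ and $u_i\to u$, then the net $u_i+\sigma(\pi u-\pi u_i)$ has the required properties. $\square$

For $X=\{0\}$, the next lemma is classical; see [13, Section 2]. We need it for arbitrary $X$.

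**Lemma 3.3** *If $Y$ is quasi-reflexive and $U\subset X^*\times Y^*$ is a subspace, then $\dim(\overline U/U^{(1/2)})\le d(Y)$ and $U'=\overline U$.*

*Proof* The dual of $(X^*\times Y^*,\tau)$ is $X\times Y^{**}$. Let $Z_1\supset Z_2$ be the annihilators of $U$ and $\overline U$ in this space. Let $q:X\times Y^{**}\to Y^{**}/Y$ be the natural map. Its kernel is $X\times Y$, so $Z_1\cap\ker q\subset Z_2$. Therefore $Z_1=Z_2\oplus F$, where $\dim F\le d(Y)$ and $q(z)\notin q(Z_2)$ for all nonzero $z\in F$. By the Hahn–Banach theorem,
$$U^{(1/2)}=\{u\in\overline U\mid u|_F=0\},$$
which proves the first assertion. By finite-dimensionality, there is $c>0$ with $\operatorname{dist}(q(z),q(Z_2))\ge c\|z\|$ for all $z\in F$.

Fix a finite-dimensional subspace $H\subset X\times Y$, and let $s$ be the support function of the absolutely convex set
$$C_H=\{w|_F\mid w=(x^*,y^*)\in\overline U\cap H^\perp,\ \|y^*\|\le1\}\subset F^*.$$
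Let $z\in F$ with $s(z)<\infty$. Then $|\langle w,z\rangle|\le s(z)\|y^*\|$ for all $w=(x^*,y^*)\in\overline U\cap H^\perp$. Hence there is $y^{**}\in Y^{**}$ with $\|y^{**}\|\le s(z)$ such that $z-(0,y^{**})$ vanishes on $\overline U\cap H^\perp$. As $H$ is finite-dimensional, $z-(0,y^{**})\in Z_2+H$. Applying $q$ gives $s(z)\ge c\|z\|$.

Thus $C_H$ contains the open ball of radius $c$ of the finite-dimensional space $F^*$. Given $u\in\overline U$, we can therefore choose $w_H\in\overline U\cap H^\perp$ with $w_H|_F=u|_F$ whose $Y^*$-component has norm at most $2\|u|_F\|/c$. Then $u-w_H\in U^{(1/2)}$, and $u-w_H\to u$ weakly\* as $H$ increases. By (1), $u\in U'$. $\square$

Next we separate the polyhedral part of the data from the linear part. Translate a point of $\operatorname{dom}\varphi\cap\operatorname{gph}G$ to the origin. By Theorem 2.1(a), the data are then described by two closed subspaces $L_1,L_2\subset X\times Y$ and finitely many continuous affine functions. Collect the $Y^*$-components of their gradients in a continuous linear map $\Phi:Y\to\mathbb R^m$. If $\dim Y<\infty$, take instead any isomorphism $\Phi$ of $Y$ onto $\mathbb R^m$. With $W=X\times\mathbb R^m$ and $J(x,y)=(x,\Phi y)$, we get
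$$\varphi=h_1\circ J+\delta_{L_1},\qquad\delta_{\operatorname{gph}G}=h_2\circ J+\delta_{L_2},\tag{5}$$
where $h_1,h_2$ are proper polyhedral convex functions on $W$.

For any data of the form (5), put $h=h_1+h_2$, $S=L_1^\perp+L_2^\perp$, and
$$U_\alpha=(J^*)^{-1}(S^{(\alpha)}),\qquad\Gamma_\alpha=(U_\alpha)_\perp,\qquad\nu_\alpha(x)=\inf\{h(x,t)\mid(x,t)\in\Gamma_\alpha\}.\tag{6}$$
For comparison,
$$\mu(x)=\inf\{h(x,t)\mid(x,t)\in J(L_1\cap L_2)\}.\tag{7}$$
For fixed $x$, these infima are values of finite-dimensional linear programs, so they are attained when finite. In particular, $M(x)\neq\emptyset$ whenever $\mu(x)\in\mathbb R$.

**Theorem 3.1** *Every gpc problem on $X\times Y$ is represented by a $Y$-admissible chain. For data of the form (5), such a chain is given by (6). If $X$ and $Y$ are separable, its length is countable.*

*Proof* *Step 1: the subspaces $\Gamma_\alpha$.* These subspaces are closed and nonincreasing, and $\Gamma_\lambda=\bigcap_{\alpha<\lambda}\Gamma_\alpha$ at limit ordinals. Since $\overline S=(L_1\cap L_2)^\perp$, they all contain $\Gamma:=\operatorname{cl}J(L_1\cap L_2)$, and $\Gamma_\alpha=\Gamma$ whenever $S^{(\alpha)}=\overline S$.

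For cardinality reasons, $S^{(\gamma)}=S^{(\gamma+1)}$ for some ordinal $\gamma$. By the Krein–Šmulian theorem, $S^{(\gamma)}=\overline S$, so $\Gamma_\gamma=\Gamma$.

If $X$ and $Y$ are separable, then $S^{(\omega_1)}$ is weakly\* sequentially closed, hence weakly\* closed. Thus $\Gamma=\bigcap_{\alpha<\omega_1}\Gamma_\alpha$. Since $W\setminus\Gamma$ is Lindelöf, $\Gamma_\gamma=\Gamma$ for a countable $\gamma$.

If $Y$ is quasi-reflexive, then $\Gamma_{\kappa(Y)}=\Gamma$. For $\dim Y=\infty$ this follows from Lemma 3.3. For $\dim Y<\infty$ it holds because $J$ is an isomorphism. From now on, $\gamma$ is the least level with $\Gamma_\gamma=\Gamma$.

*Step 2: the functions $\nu_\alpha$ are gpc.* Put $D_\alpha=\operatorname{pr}_X\Gamma_\alpha$ and $T_\alpha=\{t\mid(0,t)\in\Gamma_\alpha\}$. The subspace $D_\alpha$ is closed, because $D_\alpha\times\mathbb R^m=\Gamma_\alpha+(\{0\}\times\mathbb R^m)$.

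The set $\Gamma_\alpha\cap(X\times T_\alpha^\perp)$ is the closed graph of a linear map $D_\alpha\to\mathbb R^m$. This map is continuous and extends to a continuous linear map $\Psi_\alpha:X\to\mathbb R^m$. Hence
$$\operatorname{epi}\nu_\alpha=Q_\alpha\cap(D_\alpha\times\mathbb R),\qquad Q_\alpha:=\{(x,r)\mid h(x,\Psi_\alpha x+t)\le r\text{ for some }t\in T_\alpha\}.\tag{8}$$
Fourier–Motzkin elimination of $t$ shows that $Q_\alpha$ is polyhedral convex.

By (7), $\nu_\alpha\le\mu$, so $\operatorname{dom}\nu_\alpha\neq\emptyset$. Apply Lemma 3.2 to the finitely many functionals defining $h$. It shows that each $w\in\Gamma$ is a limit of points of $J(L_1\cap L_2)$ at which $h$ equals $h(w)$. Therefore $\operatorname{epi}\nu_\gamma=\operatorname{cl}(\operatorname{epi}\mu)$.

*Step 3: admissibility.* Condition (C1) is clear. For fixed $x$, the fibers $\{t\mid(x,t)\in\Gamma_\alpha\}$, $\alpha<\lambda$, form a nonincreasing family of possibly empty affine subspaces of $\mathbb R^m$. They are eventually constant, which gives (C2).

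We have $T_{\alpha^+}=T_\alpha$ for all but at most $m$ levels. When this equality holds, every nonempty fiber of $\Gamma_{\alpha^+}$ equals the corresponding fiber of $\Gamma_\alpha$. This gives (C3) with $H_\alpha=D_{\alpha^+}$.

If $Y$ is quasi-reflexive, Lemma 3.3 yields $\dim(U_1/U_{1/2})<\infty$. So $\Gamma_1$ has finite codimension in $\Gamma_{1/2}$, and $D_1=D_{1/2}\cap H$ for a closed subspace $H\subset X$ of finite codimension. By (8),
$$\operatorname{epi}\nu_1=\operatorname{epi}\nu_{1/2}\cap Q_1\cap(H\times\mathbb R).$$
Together with Step 1, this proves (C4).

*Step 4: the formulas (3).* Put $\bar w=J(\bar x,\bar y)$ and $P=\partial h(\bar w)$. Then $h(\bar w)=\mu(\bar x)$, and $\bar w\in\Gamma_\alpha$ for all $\alpha$. By Theorem 2.1, $P$ is finitely generated and $K=J^*P+S$. Lemma 3.1 gives $K^{(\alpha)}=J^*P+S^{(\alpha)}$. Since $J^*(x^*,0)=(x^*,0)$,
$$(x^*,0)\in K^{(\alpha)}\iff(x^*,0)\in P+U_\alpha.$$
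Apply Lemma 3.2 to $U_\alpha$, with the weak\* topology and the projection $X^*\times\mathbb R^m\to\mathbb R^m$. As $P+\overline{U_\alpha}=P+\Gamma_\alpha^\perp$ is weakly\* closed, we obtain
$$E_\alpha(\bar x)=\{x^*\mid(x^*,0)\in P+\Gamma_\alpha^\perp\}=\{x^*\mid(x^*,0)\in\partial(h+\delta_{\Gamma_\alpha})(\bar w)\}.$$
The second equality uses Theorem 2.1(c). Thus $x^*\in E_\alpha(\bar x)$ if and only if
$$\nu_\alpha(x)\ge\mu(\bar x)+\langle x^*,x-\bar x\rangle\quad\text{for all }x\in X.$$
Since $\nu_\alpha(\bar x)\le\mu(\bar x)$, this is the first formula in (3).

Replacing $h$ by $\delta_{\operatorname{dom}h}$ in this step replaces $K$ by $K_\infty$ and $\nu_\alpha$ by $\delta_{\operatorname{dom}\nu_\alpha}$. This gives the second formula. $\square$

## 4 Solution to Question 1

We now show that (C1)–(C4) are the only restrictions on chains of countable length. Since $Y$ is arbitrary, the construction cannot rely on a decomposition of $Y$ into infinite-dimensional summands.

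**Lemma 4.1** *Every infinite-dimensional Banach space $Y$ has a separable closed subspace $Y_0$ of infinite codimension with $\kappa(Y_0)=\kappa(Y)$.*

*Proof* The even terms of a basic sequence span a closed subspace of infinite dimension and infinite codimension. This settles the reflexive case.

If $Y$ is not reflexive, the basic sequence can be chosen bounded and without weakly convergent subsequences, by the Eberlein–Šmulian theorem and [1, Theorem 1.5.6]. So every nonreflexive space has a separable nonreflexive closed subspace of infinite codimension. By (2), this settles the case $\kappa(Y)=1$.

Let $d(Y)=\infty$, and suppose that all separable closed subspaces of infinite codimension are quasi-reflexive. Starting with $F_0=\{0\}$ and $H_0=Y$, we construct closed subspaces $F_n\subset H_n$ such that $F_n$ is separable of infinite codimension and $H_n$ has codimension $n$.

Choose a closed hyperplane $H_{n+1}$ of $H_n$ containing $F_n$. By (2), $H_{n+1}/F_n$ is not reflexive, so it has a separable nonreflexive closed subspace of infinite codimension. Let $F_{n+1}$ be the preimage of this subspace in $H_{n+1}$. Then $d(F_{n+1})>d(F_n)$.

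The space $\operatorname{cl}\bigcup_nF_n$ is separable, lies in every $H_n$, and is not quasi-reflexive. This is a contradiction. $\square$

The operator $T$ in the next proof comes from a folklore construction [13, Lemma 3.3]. We choose its vectors so that no complement of $Y_0$ is needed.

**Lemma 4.2** *Let $Y$ and $Y_0$ be as in Lemma 4.1. If $\kappa(Y)=\omega_1$, let a countable ordinal $\gamma\ge1$ be given. There is a closed subspace $L\subset Y$ such that $V:=\{y^*|_{Y_0}\mid y^*\in L^\perp\}\subset Y_0^*$ has the following properties.*

(a) *$V$ is infinite-dimensional, and $V\subset\bigcup_{c>0}cC$ for a norm compact absolutely convex set $C$.*

(b) *If $\kappa(Y)=1$, then $V^{(1/2)}\ne V^{(1)}$.*

(c) *If $\kappa(Y)=\omega_1$ and $1/2\le\alpha<\gamma$, then $\operatorname{cl}V^{(\alpha)}$ has infinite codimension in $V^{(\alpha^+)}$.*

*Proof* Choose a weakly\* dense subspace $V_0\subset Y_0^*$ as follows.

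- If $\kappa(Y)=1/2$, let $V_0=Y_0^*$.
- If $\kappa(Y)=1$, let $V_0$ be the kernel of an element of $Y_0^{**}\setminus Y_0$.
- If $\kappa(Y)=\omega_1$, take $V_0$ from Theorem 2.3, applied to $Y_0$ and $\gamma$.

Let $(g_n)_{n\ge1}$ be a weakly\* dense sequence in $V_0\cap\mathbb B$, and extend each $g_n$ to $\tilde g_n\in Y^*$.

There are unit vectors $e_n\in Y$ and biorthogonal functionals $e_n^*\in Y_0^\perp$ such that $\langle\tilde g_j,e_n\rangle=0$ for $j\le n$. Indeed, the common kernel of $\tilde g_1,\dots,\tilde g_n,e_1^*,\dots,e_{n-1}^*$ has finite codimension. It therefore contains a unit vector $e_n$ outside the closed subspace $Y_0+\operatorname{span}\{e_i\mid i<n\}$, and the Hahn–Banach theorem provides $e_n^*$.

Define
$$T:Y_0\to Y,\qquad Ty=\sum_{n\ge1}2^{-n-1}\langle g_n,y\rangle e_n,\qquad L=\{y-Ty\mid y\in Y_0\}.$$
The operator $T$ is compact. Since $\|T\|\le1/2$, the subspace $L$ is closed. A functional $y^*$ belongs to $L^\perp$ if and only if
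$$y^*|_{Y_0}=T^*y^*=\sum_n2^{-n-1}\langle y^*,e_n\rangle g_n.$$
Hence $V\subset T^*(Y^*)\subset\operatorname{cl}V_0$. The functional
$$\tilde g_j-\sum_{n<j}\langle\tilde g_j,e_n\rangle e_n^*+2^{j+1}e_j^*$$
satisfies this condition and restricts to $g_j$, so $g_j\in V$. These two facts and (1) give $V'=V_0'$. Thus $V^{(\alpha)}=V_0^{(\alpha)}$ for $\alpha\ge1$.

In particular, $V$ is weakly\* dense, and (a) holds with $C=\operatorname{cl}T^*(\mathbb B)$. In case (b), $V^{(1/2)}\subset V_0\ne Y_0^*$, while $V'=Y_0^*$ by Lemma 3.3.

For (c), put $U=\operatorname{cl}V^{(\alpha)}$, so that $U'=V^{(\alpha^+)}$. If $U'=F+U$ with $\dim F<\infty$, then Lemma 3.1 gives $(U')'=F+U'=U'$. The derived sets of $V$ are then constant from the level $\alpha^+\le\gamma$ on, contrary to $V^{(\gamma)}\ne V^{(\gamma+1)}$. $\square$

In the following proposition, derived sets in $W^*\times Y^*$ are formed with $W$ in the role of $X$.

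**Proposition 4.1** *Let $W$ be a separable Banach space, $Y$ an infinite-dimensional Banach space, and $\gamma\le\kappa(Y)$ a countable level. Let $(\Gamma_\alpha)$ be a nonincreasing family of closed subspaces of $W$, constant for $\alpha\ge\gamma$, with $\Gamma_\lambda=\bigcap_{\alpha<\lambda}\Gamma_\alpha$ at limit ordinals. If $\kappa(Y)=1$, assume that $\dim(\Gamma_{1/2}/\Gamma_1)\le1$.*

*Then there are closed subspaces $L_1,L_2\subset W\times Y$ such that $\operatorname{pr}_W(L_1\cap L_2)=\Gamma_\gamma$ and, for $S=L_1^\perp+L_2^\perp$,*
$$\overline{\{w^*\mid(w^*,0)\in S^{(\alpha)}\}}=\Gamma_\alpha^\perp\quad\text{for every level }\alpha.\tag{9}$$

*Proof* Increasing $\gamma$, we may assume that $\gamma=\kappa(Y)$ if $\kappa(Y)\le1$, and that $\gamma\ge1$ otherwise. Take $Y_0$, $L$, $V$, and $C$ from Lemmas 4.1 and 4.2.

*Step 1: two auxiliary sequences.* By separability, there are pairs $(\alpha_j,w_j)$, $j\ge1$, with $\alpha_j<\gamma$ and $w_j\in\Gamma_{\alpha_j}\cap\mathbb B$, such that
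$$\Gamma_\alpha=\operatorname{cl}\operatorname{span}\big(\Gamma_\gamma\cup\{w_j\mid\alpha_j=\alpha\}\big)\quad\text{for all }\alpha<\gamma.\tag{10}$$
We arrange that every listed pair with $\alpha_j=0$ occurs infinitely often. If $\kappa(Y)=1$, the dimension assumption allows us to take $\alpha_1=1/2$ and $\alpha_j=0$ for $j\ge2$.

For each ordinal $\alpha<\gamma$, define a continuous seminorm on $Y_0$ by
$$p_\alpha(y)=\sup\{\langle v,y\rangle\mid v\in V^{(\alpha)}\cap\mathbb B\}.$$
Fix a countable dense set $\Delta\subset Y_0$. For $y\in\Delta$, extend the functional $y|_{V^{(\alpha)}}$ to $Y_0^*$ without changing its norm, and subtract the extension from $y$. This gives $\xi_{\alpha,y}\in Y_0^{**}$ with
$$\xi_{\alpha,y}=0\ \text{ on }V^{(\alpha)},\qquad\|y-\xi_{\alpha,y}\|=p_\alpha(y).\tag{11}$$
Enumerate these countably many functionals as $\xi_1,\xi_2,\dots$.

*Step 2: a biorthogonal system.* Put $C_j=4^jC$ if $\alpha_j=0$, and $C_j=\operatorname{cl}V^{(\alpha_j)}$ otherwise. We construct $f_j\in Y_0^*$ and $\eta_j\in Y_0^{**}$ by induction. At the $j$th stage, let
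$$Z_j=\{v\in V^{(\alpha_j^+)}\mid\xi_i(v)=\eta_i(v)=0\text{ for }i<j\},\qquad\widetilde C_j=C_j+\operatorname{span}\{f_i\mid i<j\}.$$
We claim that there is
$$f_j\in\big(Z_j\cap\overline{V^{(\alpha_j)}\cap\mathbb B}\big)\setminus\widetilde C_j.\tag{12}$$

If $\alpha_j=0$, then $Z_j$ is infinite-dimensional, whereas $\widetilde C_j\cap\mathbb B$ is norm compact. So some point of $Z_j\cap\mathbb B$ lies outside $\widetilde C_j$. It satisfies (12), since $(\operatorname{cl}V)\cap\mathbb B=\operatorname{cl}(V\cap\mathbb B)$.

If $\alpha_j>0$, then $\widetilde C_j$ is a subspace that does not contain $Z_j$. This follows from Lemma 4.2(c), or from Lemma 4.2(b) when $\kappa(Y)=1$, in which case $j=1$. Since $V^{(\alpha_j^+)}=(V^{(\alpha_j)})'$, a small positive multiple of any point of $Z_j\setminus\widetilde C_j$ satisfies (12).

The set $\widetilde C_j$ is norm closed and absolutely convex. By separation, there is $\eta_j\in Y_0^{**}$ with $\eta_j(f_j)=1$ and $|\eta_j|\le1$ on $\widetilde C_j$. This completes the induction. We have $\|f_j\|\le1$ and
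$$\eta_j(f_j)=1,\qquad\eta_j(f_i)=0\ \ (i\ne j),\qquad\xi_i(f_j)=0\ \ (j>i).\tag{13}$$
Moreover,
$$|\eta_j|\le4^{-j}\text{ on }C\ \text{ if }\alpha_j=0,\qquad\eta_j=0\text{ on }V^{(\alpha_j)}\ \text{ if }\alpha_j>0.\tag{14}$$

*Step 3: the two subspaces.* Define $R:Y_0\to W$ by $Ry=\sum_j2^{-j}\langle f_j,y\rangle w_j$. Its adjoint is given by the norm convergent series
$$R^*w^*=\sum_j2^{-j}\langle w^*,w_j\rangle f_j.\tag{15}$$
Consider the closed subspaces
$$L_1=W\times L,\qquad L_2=\{(w,y)\mid y\in Y_0,\ w-Ry\in\Gamma_\gamma\}.$$
A vector $y\in L\cap Y_0$ is annihilated by $V$, hence by every $f_j\in\overline V$. So $Ry=0$, and it follows that $\operatorname{pr}_W(L_1\cap L_2)=\Gamma_\gamma$.

The map $\Theta(w^*,y^*)=R^*w^*+y^*|_{Y_0}$ is continuous for the weak\* topologies. For a subspace $U\subset Y_0^*$, put
$$\Sigma(U)=\{(w^*,y^*)\in\Gamma_\gamma^\perp\times Y^*\mid\Theta(w^*,y^*)\in U\}.$$
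Since $L_2^\perp=\Sigma(\{0\})$ and $L_1^\perp=\{0\}\times L^\perp$, we have $S=\Sigma(V)$.

*Step 4: the derived sets of $S$.* We prove that
$$S^{(1/2)}\supset\Sigma(V^{(1/2)}),\qquad S^{(\alpha)}=\Sigma(V^{(\alpha)})\ \text{ for all ordinals }\alpha\le\gamma.\tag{16}$$

Let $(w^*,y^*)\in\Sigma(V^{(1/2)})$, and let $v_i\in V$ converge in norm to $v=\Theta(w^*,y^*)$. Extend $v_i-v$ to $u_i\in Y^*$ with the same norm. Then $(w^*,y^*+u_i)\in S$ converges in norm to $(w^*,y^*)$. This proves the inclusion.

The equality is proved by induction, the limit steps being immediate. Assume that it holds for $\alpha$, where $\alpha+1\le\gamma$.

The inclusion $\Sigma(V^{(\alpha+1)})\subset S^{(\alpha+1)}$ follows by the lifting argument of [12, Lemma 1]. Given $(w^*,y^*)$ in the first set, take a bounded net $v_i\in V^{(\alpha)}$ converging weakly\* to $v=\Theta(w^*,y^*)$, and define $u_i$ as above. Along a subnet, $u_i\to u\in Y_0^\perp$ weakly\*. Then $(w^*,y^*+u_i-u)$ is a bounded net in $\Sigma(V^{(\alpha)})=S^{(\alpha)}$ converging to $(w^*,y^*)$.

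Conversely, let $(w_i^*,y_i^*)\in S^{(\alpha)}$ converge weakly\* to $(w^*,y^*)$, with $\|y_i^*\|\le r$. Then $w^*\in\Gamma_\gamma^\perp$, and the net $v_i=\Theta(w_i^*,y_i^*)\in V^{(\alpha)}$ converges weakly\* to $v=\Theta(w^*,y^*)$. This net may be unbounded, which is why the functionals (11) are needed. For $y\in\Delta$ and $\xi=\xi_{\alpha,y}$, we have
$$\langle v_i,y\rangle=(y-\xi)(v_i)\le(y-\xi)(R^*w_i^*)+r\,p_\alpha(y).$$
By (13) and (15), $\xi\circ R^*$ is a finite linear combination of the vectors $w_j$, so it is weakly\* continuous. Passing to the limit and using (11), we obtain
$$\langle v,y\rangle\le(\|R^*w^*\|+r)\,p_\alpha(y).$$
By continuity, this holds for all $y\in Y_0$. The separation theorem now gives
$$v\in(\|R^*w^*\|+r)\,\overline{V^{(\alpha)}\cap\mathbb B}\subset V^{(\alpha+1)},$$
and (16) is proved.

*Step 5: the traces.* Put $U_\alpha=\{w^*\mid(w^*,0)\in S^{(\alpha)}\}$. All these subspaces lie in $\Gamma_\gamma^\perp$. Let $\alpha<\gamma$, $w^*\in U_\alpha$, and $\alpha_j=\alpha$. By (13) and (15),
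$$\eta_j(R^*w^*)=2^{-j}\langle w^*,w_j\rangle.$$
We show that $\langle w^*,w_j\rangle=0$.

- If $\alpha=0$, then $R^*w^*\in V$, so $R^*w^*\in cC$ for some $c>0$ independent of $j$. By (14), $|\langle w^*,w_j\rangle|\le c2^{-j}$. The pair $(0,w_j)$ occurs with arbitrarily large indices, so $\langle w^*,w_j\rangle=0$.
- If $\alpha=1/2$, consider the functional $\eta_j\circ\Theta:(u^*,y^*)\mapsto2^{-j}\langle u^*,w_j\rangle+\eta_j(y^*|_{Y_0})$. It is $\tau$-continuous and vanishes on $S$ by (14). Hence it vanishes at $(w^*,0)$.
- If $\alpha\ge1$, then $R^*w^*\in V^{(\alpha)}\subset\ker\eta_j$ by (16) and (14).

In view of (10), $U_\alpha\subset\Gamma_\alpha^\perp$ for every $\alpha$.

For the reverse inclusion, note first that $R^*$ vanishes on $\Gamma_0^\perp$. So $U_0=\Gamma_0^\perp$. Next, let $\alpha=\beta^+\le\gamma$ and $w^*\in\Gamma_\alpha^\perp\cap\mathbb B$. Only indices with $\alpha_j\le\beta$ contribute to (15). If $\beta=0$, then $R^*w^*\in V^{(1/2)}$ by (12). If $\beta>0$, then (12) gives
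$$R^*w^*\in\overline{V^{(\beta)}\cap\mathbb B}\subset V^{(\alpha)}.$$
In both cases, $w^*\in U_\alpha$ by (16).

At a limit ordinal $\lambda\le\gamma$, induction yields $(U_\lambda)_\perp=\bigcap_{\alpha<\lambda}\Gamma_\alpha=\Gamma_\lambda$. Finally, $U_\gamma\subset U_\alpha\subset\Gamma_\gamma^\perp$ for $\alpha>\gamma$. This proves (9). $\square$

We can now prove the converse of Theorem 3.1.

**Theorem 4.1** *Let $X$ be separable and $Y$ infinite-dimensional. Every $Y$-admissible chain $(\nu_\alpha)$ of length at most $\gamma$, where $\gamma$ is countable, represents a gpc problem on $X\times Y$ with $\mu=\nu_\gamma$.*

*Proof* After a translation, $0\in\operatorname{dom}\nu_\gamma$. An affine subspace containing a nonempty epigraph is invariant under vertical translations. Hence each $\operatorname{epi}\nu_\alpha$ is the intersection of a polyhedral convex set with the product of a closed linear subspace of $X$ and $\mathbb R$. We can therefore write
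$$\operatorname{epi}\nu_0=Q\cap(H\times\mathbb R),\qquad\operatorname{epi}\nu_{\beta^+}=\operatorname{epi}\nu_\beta\cap Q_\beta\cap(H_\beta\times\mathbb R),$$
with polyhedral convex sets $Q,Q_\beta$ and closed subspaces $H,H_\beta$.

By (C1) and (C3), we may take $H_\beta=X$ for $\beta\ge\gamma$, and $Q_\beta=X\times\mathbb R$ except at finitely many distinct levels $\beta_1,\dots,\beta_k<\gamma$. By (C4), we may take $H_{1/2}=X$ if $\kappa(Y)=1$.

Write $Q_{\beta_i}=\{q_i\le0\}$, where $q_i$ is a maximum of finitely many continuous affine functions, and put $D_\alpha=H\cap\bigcap_{\beta<\alpha}H_\beta$. Transfinite induction and (C2) give
$$\operatorname{epi}\nu_\alpha=\{(x,r)\in Q\mid x\in D_\alpha,\ q_i(x,r)\le0\text{ whenever }\beta_i<\alpha\}.\tag{17}$$

We introduce one slack variable for each exceptional level. Let $W=X\times\mathbb R^{k+1}$ and $t=(t_0,\dots,t_k)$. Define
$$h(x,t)=\begin{cases}t_0&\text{if }(x,t_0)\in Q\text{ and }q_i(x,t_0)\le t_i\text{ for }i=1,\dots,k,\\+\infty&\text{otherwise},\end{cases}$$
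$$\Gamma_\alpha=\{(x,t)\mid x\in D_\alpha,\ t_i=0\text{ for all }i\ge1\text{ with }\beta_i<\alpha\}.$$
The function $h$ is proper polyhedral convex. By (17),
$$\nu_\alpha(x)=\inf\{h(x,t)\mid(x,t)\in\Gamma_\alpha\}.\tag{18}$$

Identify $Y$ with $\mathbb R^{k+1}\times\widehat Y$, where $\widehat Y$ is a closed subspace of codimension $k+1$. Then $\kappa(\widehat Y)=\kappa(Y)$, and $(\Gamma_\alpha)$ satisfies the assumptions of Proposition 4.1. In particular, if $\kappa(Y)=1$, then $\Gamma_1$ is cut out of $\Gamma_{1/2}$ by at most one equation $t_i=0$.

Let $L_1,L_2\subset W\times\widehat Y=X\times Y$ be given by that proposition, and let $J$ be the projection onto $W$. Set
$$\varphi=h\circ J+\delta_{L_1},\qquad\operatorname{gph}G=L_2.$$
Since $J(L_1\cap L_2)=\Gamma_\gamma$, formulas (7) and (18) give $\mu=\nu_\gamma$. In particular, $\operatorname{dom}\varphi\cap\operatorname{gph}G\neq\emptyset$, so this is a gpc problem of the form (5).

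A convergent net in $\mathbb R^{k+1}$ converges in norm and is eventually bounded. Hence the sets $S^{(\alpha)}$ are the same for the two splittings $X^*\times Y^*$ and $W^*\times\widehat Y^*$. By (9) and (18), the subspaces and functions in (6) are the prescribed $\Gamma_\alpha$ and $\nu_\alpha$. Theorem 3.1 completes the proof. $\square$

When the parameter space is finite-dimensional, the answer at a single parameter takes a simple form. The empty set counts as polyhedral convex.

**Corollary 4.1** *Let $X=\mathbb R^n$, and let $Y$ be separable and infinite-dimensional. A family $(P_\alpha)$ equals $(E_\alpha(\bar x))$ for some gpc problem and some $\bar x$ with $\mu(\bar x)\in\mathbb R$ if and only if the following conditions hold:*

(a) *it is a nondecreasing family of polyhedral convex subsets of $\mathbb R^n$ with finitely many distinct members;*

(b) *$P_\lambda=\bigcup_{\alpha<\lambda}P_\alpha$ at limit ordinals;*

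(c) *$P_\alpha=P_{\kappa(Y)}\ne\emptyset$ for $\alpha\ge\kappa(Y)$.*

*In particular, the possible pairs $(A,B)$ are exactly the pairs of polyhedral convex sets with $A\subset B$ and $B\ne\emptyset$.*

*Proof* For necessity, note that $W$ is finite-dimensional. So there are finitely many distinct subspaces $\Gamma_\alpha$ in (6), and each $\Gamma_\lambda$ equals an earlier one. Also, $J(L_1\cap L_2)$ is closed, so $\mu=\nu_\gamma$ is polyhedral convex and $\partial\mu(\bar x)\ne\emptyset$. Conditions (a)–(c) now follow from Theorem 3.1.

For sufficiency, observe that (a)–(c) make the family constant from some countable level $\gamma\le\kappa(Y)$ on. Let $\nu_\alpha$ be the support function of $P_\alpha$, with $\nu_\alpha\equiv-\infty$ if $P_\alpha=\emptyset$. These functions form a $Y$-admissible chain. By Theorem 4.1 and (3), there is a problem with $E_\alpha(0)=P_\alpha$ for all $\alpha$. $\square$

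**Remark 4.1** For infinite-dimensional $X$, there may be infinitely many distinct estimates. Take $X=\ell_2$, $Y=c_0$, and a countable ordinal $\gamma$. Choose orthonormal vectors $e_\beta\in X$ indexed by the levels $\beta<\gamma$, and let $\nu_\alpha$ be the indicator function of $\{e_\beta\mid\beta<\min(\alpha,\gamma)\}^\perp$. Theorem 4.1 gives a problem for which $E_\alpha(0)$ increases strictly at every level up to $\gamma$.

## 5 Solution to Question 2

**Theorem 5.1** *Let $X\ne\{0\}$ and $Y$ be Banach spaces, and let $\alpha$ be a countable level. The following are equivalent:*

(a) *$E_\alpha(\bar x)=\partial\mu(\bar x)$ for every gpc problem on $X\times Y$ and every $\bar x$ with $\mu(\bar x)\in\mathbb R$;*

(b) *$E^\infty_\alpha(\bar x)=\partial^\infty\mu(\bar x)$ for all such problems and points;*

(c) *$\kappa(Y)\le\alpha$.*

*Thus the estimates of levels $0$, $1/2$, and $1$ are always exact if and only if $Y$ is, respectively, finite-dimensional, reflexive, and quasi-reflexive. If $Y$ is not quasi-reflexive, no countable level is always exact.*

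*Proof* If (c) holds, then $Y$ is quasi-reflexive. Assertions (a) and (b) follow from Theorem 3.1, (C4), and (4).

Suppose that $\alpha<\kappa(Y)$. On $\mathbb R$, put $\nu_\beta=0$ for $\beta\le\alpha$ and $\nu_\beta=\delta_{\{0\}}$ for $\beta>\alpha$. This chain is $Y$-admissible, since $\alpha^+\le\kappa(Y)$. Theorem 4.1 gives a problem on $\mathbb R\times Y$ with
$$E_\alpha(0)=E_\alpha^\infty(0)=\{0\},\qquad\partial\mu(0)=\partial^\infty\mu(0)=\mathbb R.$$
Write $X=\mathbb R\times X_1$ and regard the data as independent of the variable in $X_1$. Each of the four sets is then replaced by its product with $\{0\}\subset X_1^*$. So (a) and (b) both fail. $\square$

Here is an explicit problem for which bounded residuals do not suffice. It is modelled on the construction of Mazurkiewicz [10].

**Example 5.1** Let $X=\mathbb R$ and $Y=c_0(\mathbb N)\times c_0(\mathbb N^2)\times c_0(\mathbb N^2)$, with elements $y=(a,b,z)$. Let $\varphi$ be the indicator function of the subspace $\{z=0\}$, and put
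$$G(x)=\{(a,b,z)\mid z_{ij}=2^{-i-j}(x+a_i+i\,b_{ij})\text{ for all }i,j\ge1\}.$$
If $y\in G(x)$ and $z=0$, then letting $j\to\infty$ and then $i\to\infty$ gives $x=0$. So $\mu=\delta_{\{0\}}$ and $\partial\mu(0)=\mathbb R$. At the origin, $K$ consists of the vectors
$$\Big(\sum_{i,j}c_{ij},\ \Big(\sum_jc_{ij}\Big)_i,\ (i\,c_{ij})_{i,j},\ z^*\Big),\qquad\sum_{i,j}2^{i+j}|c_{ij}|<\infty,\quad z^*\in\ell_1(\mathbb N^2).$$
In particular, $(1,e_i,i\,e_{ij},0)\in K$, where $e_i$ and $e_{ij}$ are the unit vectors. Letting $j\to\infty$ and then $i\to\infty$ shows that $E_2(0)=\mathbb R$.

Now let a net in $K$ converge weakly\* to $(x^*,0)$, with $\sum i|c_{ij}|\le r$. For every $n$,
$$\Big|\sum_{i,j}c_{ij}\Big|\le\sum_{i\le n}\Big|\sum_jc_{ij}\Big|+\frac rn.$$
The first term on the right tends to zero along the net, so $|x^*|\le r/n$. Hence $E_1(0)=\{0\}$.

**Remark 5.1** These failures persist if the subgradients and normals are taken at nearby points, as in [16]. Indeed, an affine piece or constraint that is inactive at $(\bar x,\bar y)$ remains inactive nearby. By (5) and Theorem 2.1, all subgradients of $\varphi$ and all normals to $\operatorname{gph}G$ at sufficiently close points are already subgradients and normals at $(\bar x,\bar y)$.

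## 6 Conclusions

The lower and upper estimates of [2, 18] are the two ends of a scale of estimates. Each member of the scale is determined, through (3), by a gpc minorant of the optimal value function. For separable Banach spaces with $\dim Y=\infty$, Theorems 3.1 and 4.1 describe exactly the scales that arise from problems with lower semicontinuous optimal value functions. This includes all problems with finitely many parameters. For arbitrary Banach spaces, Theorem 5.1 shows that the exactness of a given countable level for all problems depends only on the decision space.

The realization of chains of uncountable length in nonseparable spaces, and the corresponding questions in general locally convex spaces, have not been treated here.
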